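# A Short Convergence Proof and a Correction for Distributed Nonsmooth Robust Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the projected primal-dual algorithm of Wei, Ding, Fang, Zeng, Yang and Xin for resource allocation with cardinality constrained uncertainty. Their main theorem asserts that the trajectories are bounded and that the allocation converges to the robust optimum. Both assertions are false as printed, because the algorithm enforces an average deviation instead of the worst one. We correct the algorithm by removing one coupling and one projection. A single short argument then gives both assertions for the corrected algorithm, and gives them for the printed algorithm in every instance where they hold. The argument integrates one inequality for the Lagrangian gap. It uses no equilibrium equations, set-valued Lie derivative, second Lyapunov function or invariance principle.

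**Key Words:** Distributed Optimization, Robust Resource Allocation, Saddle Point, Differential Inclusion

## 1 Introduction

In distributed resource allocation, agents minimize a sum of private costs under shared constraints while communicating only with their neighbours. Many continuous-time algorithms for this task descend from the saddle-point flow of Arrow, Hurwicz and Uzawa [2]. Projected versions of that flow are commonly analysed by an invariance principle [3], [4].

When the constraint coefficients are uncertain, the model of Bertsimas and Sim [5] limits how many of them may deviate at once. Zeng et al. [6] gave a distributed algorithm for polyhedral uncertainty, and Wei et al. [1] gave one for the cardinality constrained model. The main result of the latter paper, [1, Theorem 5.1], concerns strictly convex costs, a connected undirected graph and Slater's condition. It asserts that (i) the trajectories are bounded and (ii) the allocation converges to the robust optimum.

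Nonsmooth costs are handled in [1] by projected output feedback, as in Liu and Wang [7] and Zeng et al. [8]. The proof follows the pattern of [8], the closest earlier work. It uses a KKT system, an equilibrium, two projection lemmas, set-valued Lie derivatives of two Lyapunov functions, and a nonsmooth invariance principle.

This paper makes three contributions.

1. We show that [1, Theorem 5.1] cannot be proved as stated: each assertion fails for two agents. We correct the algorithm so that both hold for the same robust problem.
2. We give one short convergence proof for the printed and corrected algorithms. The costs may be nonsmooth and merely strictly convex, the local sets may be unbounded, and the initial state is arbitrary.
3. We show that the one fact the proof needs beyond convexity and connectivity, the existence of a saddle point, is necessary for (i). Thus no true instance of the printed theorem is lost.

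The ingredients are known. The energy function is that of [1], [7], [8]. Bounding an integrated gap by such a function, and averaging that bound, is standard for mirror descent [9]. The orthogonality in Lemma 5.1 is a special case of the chain rule in [10], and the last step is the Lipschitz case of Barbălat's lemma [11]. All of these steps are proved below. The simplification comes from treating the consensus integrators as primal slack variables and comparing the trajectory directly with a saddle point.

Section 2 lists the textbook facts used. Sections 3 and 4 describe the problems and the algorithms. Section 5 contains the convergence proof, Section 6 the counterexamples, and Section 7 the conclusion.

## 2 Preliminary

### 2.1 Graph Theory

The Laplacian $L_n$ of a connected undirected weighted graph on $n$ nodes is symmetric and positive semidefinite. Its kernel consists of the constant vectors, so its range consists of the vectors with zero sum. Hence, for $c\in\mathbb R^n$, the inequality $c+L_ny\le0$ has a solution $y$ if and only if $\sum_i c_i\le0$.

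### 2.2 Projection Operator

The Euclidean projection $P_K$ onto a nonempty closed convex set $K$ is 1-Lipschitz, acts blockwise on products, and satisfies
$$\langle k-P_K\phi,\ \phi-P_K\phi\rangle\le0\qquad\text{for all }k\in K.\tag{1}$$

### 2.3 Convex Programs

A finite convex function on an open convex set is Lipschitz, and has bounded subgradients, on each compact subset. Its subdifferential is upper semicontinuous with nonempty compact convex values [12, §§23–24].

Consider minimizing a convex function $f$ over a convex set $C$, where each row of $Gv-h$ is required to be either nonpositive or zero. Let $Q$ be the set of multipliers that are nonnegative in the inequality rows, and put
$$\mathcal L(v,p)=f(v)+\langle p,Gv-h\rangle,\qquad K=C\times Q.$$
For $u^*=(v^*,p^*)\in K$, define the *gap*
$$D(u)=\mathcal L(v,p^*)-\mathcal L(v^*,p),\qquad u=(v,p)\in K.\tag{2}$$
It equals $f$ plus an affine function, and $D(u^*)=0$. The point $u^*$ is a *saddle point* if $D\ge0$ on $K$.

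**Lemma 2.1** (Lagrange multipliers [12, Theorems 28.2 and 28.3]). The first component of a saddle point is a minimizer. Conversely, let $C=C_0\cap C_1$, where $f$ is finite and convex on the convex set $C_0$, and $C_1$ is polyhedral. If a feasible point lies in the relative interior $\operatorname{ri}C_0$, then every minimizer is the first component of a saddle point.

To obtain this form from [12], include the inequalities defining $C_1$ among the constraints. Their multiplier terms are nonpositive on $C$ and can then be dropped.

### 2.4 Differential Inclusion

A *trajectory* of $\dot\phi\in\mathcal F(\phi)$ is a locally absolutely continuous function that satisfies the inclusion almost everywhere and cannot be extended forward in time. Suppose $\mathcal F$ is upper semicontinuous on the whole space, with nonempty compact convex values. Then a trajectory starts from every point, and every bounded trajectory is defined on $[0,\infty)$ [13, §7].

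## 3 Problem Formulation

Agent $i\in\{1,\dots,n\}$ chooses $x_i\in\Omega_i\subset\mathbb R^q$. Put $\Omega=\prod_i\Omega_i$ and $f(x)=\sum_if_i(x_i)$. Resource $j\in\{1,\dots,m\}$ has capacity $b_j=\sum_ib_{ij}\in\mathbb R^q$ and uncertainty budget $\gamma_j\in\{0,\dots,n\}$. For $\sigma\in\{0,1\}$, consider
$$\min_{x\in\Omega}f(x)\quad\text{s.t.}\quad\sum_ia_{ij}^lx_i^l+\rho_\sigma\big(\gamma_j,(\hat a_{ij}^lx_i^l)_{i=1}^n\big)\le b_j^l\quad\text{for all }j,l,\tag{P$_\sigma$}$$
where
$$\rho_0(\gamma,d)=\max_{|S|=\gamma}\sum_{i\in S}d_i,\qquad\rho_1(\gamma,d)=\frac\gamma n\Big(\sum_id_i\Big)_+,\qquad s_+=\max(s,0).$$
Problem $(\mathrm P_0)$ is the robust problem [1, (4)] named in the printed theorem. Problem $(\mathrm P_1)$ is the one that the printed algorithm solves.

**Assumption 3.1.**

1) The graph is undirected and connected.

2) Each $\Omega_i$ is nonempty, closed and convex, and $f_i$ is strictly convex on an open convex set containing it.

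3) Problem $(\mathrm P_\sigma)$ has a minimizer. It also has a feasible point with $x_i\in\operatorname{ri}\Omega_i$ for every non-polyhedral $\Omega_i$ (Slater's condition).

To write the constraints in affine form, let $N=mnq$ and $L=L_n\otimes I_{mq}$. Let $Ax$, $\hat Ax$ and $B$ be the vectors in $\mathbb R^N$ with entries $a_{ij}^lx_i^l$, $\hat a_{ij}^lx_i^l$ and $b_{ij}^l$. Let $\Gamma$ multiply entry $(i,j,l)$ by $\gamma_j$. Define
$$H^1=Ax+\tfrac1n\Gamma Z+W-B,\qquad H^2=\hat Ax-Z-W.$$
With $\mathcal Z_0=\mathbb R^N$ and $\mathcal Z_1=\mathbb R_+^N$, the primal variable is
$$v=(x,Z,W,Y^1,Y^2)\in C=\Omega\times\mathcal Z_\sigma\times\mathbb R_+^N\times\mathbb R^N\times\mathbb R^N,$$
and the lifted problem is
$$\min_{v\in C}f(x)\quad\text{s.t.}\quad H^1+LY^1\le0,\quad H^2+\sigma LY^2\le0,\quad LZ=0.\tag{3}$$
We use the notation of Section 2.3 for (3). Thus $f(v)$ means $f(x)$, the vector $Gv-h$ stacks the three left-hand sides, and
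$$p=(\Lambda^1,\Lambda^2,U)\in Q=\mathbb R_+^N\times\mathbb R_+^N\times\mathbb R^N.$$

**Lemma 3.1.** Assume items 1) and 2). If $u^*$ is a saddle point, then its block $x^*$ is the unique minimizer of $(\mathrm P_\sigma)$. If item 3) also holds, a saddle point exists.

*Proof.* By Lemma 2.1 and strict convexity, it suffices to show that $x\in\Omega$ is feasible for $(\mathrm P_\sigma)$ exactly when it extends to a feasible point of (3).

Fix $j,l$, omit these indices, and put $d_i=\hat a_ix_i$. The equation $LZ=0$ says that all $z_i$ equal one number $z$. By Section 2.1, the first constraint can be met by a choice of $Y^1$ exactly when
$$\sum_ia_ix_i+\gamma z+\sum_iw_i\le b.$$
It remains to show that the least value of $\gamma z+\sum_iw_i$ allowed by the other constraints is $\rho_\sigma(\gamma,d)$.

For $\sigma=0$, those constraints are $w_i\ge0$ and $d_i\le z+w_i$. They give $\sum_{i\in S}d_i\le\gamma z+\sum_iw_i$ whenever $|S|=\gamma$. Equality holds when $S$ indexes the $\gamma$ largest entries, $z$ weakly separates these from the others, and $w_i=(d_i-z)_+$. This is the reformulation of [5].

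For $\sigma=1$, eliminating $Y^2$ leaves $z,w_i\ge0$ and $\sum_id_i\le nz+\sum_iw_i$. Hence
$$\gamma z+\sum_iw_i\ge\frac\gamma n\Big(nz+\sum_iw_i\Big)\ge\rho_1(\gamma,d),$$
with equality for $w=0$ and $z=\frac1n(\sum_id_i)_+$. ∎

**Remark 3.1.** Items 1) and 2) are the assumptions of [1], and the printed theorem presupposes a minimizer of $(\mathrm P_0)$. The condition called Slater's in [1] asks for a feasible point of the reformulation [1, (5)]. By the bounds above, such a point is feasible for both of our problems.

For polyhedral $\Omega_i$, this is already the point required in item 3). For general $\Omega_i$, it yields one when its inequalities are read as strict, since $\operatorname{ri}\Omega$ is dense in $\Omega$. Example 6.3 shows that feasibility alone is not enough.

## 4 Algorithm Design

Consider the system
$$\begin{aligned}
\dot{\bar x}&\in x-\bar x-\partial f(x)-A^T\Lambda^1-\hat A^T\Lambda^2,\\
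\dot{\bar Z}&=Z-\bar Z-\tfrac1n\Gamma\Lambda^1+\Lambda^2-LU,\\
\dot{\bar W}&=W-\bar W-\Lambda^1+\Lambda^2,\\
\dot Y^1&=-L\Lambda^1,\qquad\dot Y^2=-\sigma L\Lambda^2,\\
\dot{\bar\Lambda}^1&=\Lambda^1-\bar\Lambda^1+H^1+LY^1-L\Lambda^1,\\
\dot{\bar\Lambda}^2&=\Lambda^2-\bar\Lambda^2+H^2+\sigma(LY^2-L\Lambda^2),\\
\dot U&=LZ.
\end{aligned}\tag{4}$$
Its state is $\phi=(\bar x,\bar Z,\bar W,Y^1,Y^2,\bar\Lambda^1,\bar\Lambda^2,U)$, and the unbarred variables are the blocks of $u=(v,p)=P_K\phi$. Only $L$ couples different agents, so the system is distributed. Its right-hand side satisfies the conditions of Section 2.4.

For $\sigma=1$, system (4) is the **printed algorithm** [1, (8)–(11)].

For $\sigma=0$, it is the **corrected algorithm**. The multipliers $\Lambda^2$ belong to private constraints and are no longer driven to consensus, so $Y^2$ can be discarded. Also, $Z$ is no longer projected, which is needed for $(\mathrm P_0)$ when the deviations $\hat a_{ij}^lx_i^l$ can be negative.

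Put $R=\operatorname{diag}(L,\sigma L,0)$, a symmetric positive semidefinite matrix. Reading $G$ from (3), both algorithms take the form
$$\dot\phi=u-\phi+r,\qquad r=\big(-g-G^Tp,\ \ Gv-h-Rp\big),\qquad g\in\partial f(v).\tag{5}$$

**Lemma 4.1.** Every saddle point satisfies $Rp^*=0$.

*Proof.* The function $\mathcal L(\cdot,p^*)$ has a minimum on $C$ and is affine in the free variables $Y^1,Y^2$. Their coefficients $L\Lambda^{1*}$ and $\sigma L\Lambda^{2*}$ therefore vanish. ∎

## 5 Main Result

Throughout this section, $\sigma\in\{0,1\}$ and items 1) and 2) of Assumption 3.1 hold. Fix any $u^*\in K$, with gap $D$ as in (2). Along a trajectory, set
$$V=\tfrac12\|u-u^*\|^2+\langle u-u^*,\phi-u\rangle.$$
By (1), $V\ge\frac12\|u-u^*\|^2$.

**Lemma 5.1.** The function $V$ is locally absolutely continuous, and almost everywhere
$$\dot V\le-D(u)+\langle Rp^*,p\rangle.$$

*Proof.* Since $P_K$ is Lipschitz, $u$ and $V$ are locally absolutely continuous. Take $t>0$ at which $\phi$ and $u$ are differentiable and (5) holds. By (1), the function
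$$s\mapsto\langle u(s)-u(t),\ \phi(t)-u(t)\rangle$$
has a maximum at $s=t$. Hence $\langle\dot u,\phi-u\rangle=0$. The product rule, followed by (5) and (1), gives
$$\begin{aligned}
\dot V&=\langle u-u^*,\dot\phi\rangle\le\langle u-u^*,r\rangle\\
&=\langle g,v^*-v\rangle+\langle p,Gv^*-h\rangle-\langle p^*,Gv-h\rangle-\langle p-p^*,Rp\rangle.
\end{aligned}$$
Since $\langle g,v^*-v\rangle\le f(x^*)-f(x)$, the first three terms sum to at most $-D(u)$. Since $\langle p,Rp\rangle\ge0$, the last is at most $\langle Rp^*,p\rangle$. ∎

**Theorem 5.1.** Suppose that item 3) of Assumption 3.1 holds or, more generally, that a saddle point exists. Then, for every trajectory of (4):

(i) $\phi$ and $(x,Z,W,\Lambda^1,\Lambda^2)$ are defined and bounded on $[0,\infty)$;

(ii) $x(t)$ converges to the minimizer of $(\mathrm P_\sigma)$.

In particular, the corrected algorithm converges to the robust optimum.

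*Proof.* Take a saddle point $u^*$. By Lemma 3.1, one exists and $x^*$ is the minimizer. We have $D\ge0$ on $K$, and Lemmas 4.1 and 5.1 give
$$\tfrac12\|u(t)-u^*\|^2+\int_0^tD(u(s))\,ds\le V(0).\tag{6}$$

(i) By (6), $u$ stays in a compact subset of $K$. The subgradients of $f$ are bounded there, so $\|u+r\|\le M$ for some constant $M$. Integrating $\frac d{dt}(e^t\phi)=e^t(u+r)$ gives $\|\phi(t)\|\le\|\phi(0)\|+M$. The trajectory is therefore bounded and defined for all $t\ge0$.

(ii) Now $\dot\phi$ is bounded, so $\phi$, $u$ and $\delta(t)=D(u(t))$ are Lipschitz. Let $c>0$ be a Lipschitz constant of $\delta$. Since $\delta(t+s)\ge(\delta(t)-cs)_+$ for $s\ge0$, inequality (6) gives
$$\frac{\delta(t)^2}{2c}\le\int_t^\infty\delta(s)\,ds\longrightarrow0.$$
Every cluster point $\tilde u$ of $u(t)$ thus satisfies $D(\tilde u)=0=D(u^*)$. If $\tilde x\ne x^*$, strict convexity of $f$ would make $D$ negative at the midpoint of $\tilde u$ and $u^*$, which is impossible. So $x^*$ is the only cluster point of the bounded curve $x(t)$. ∎

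This completes the convergence proof. The next result only serves to show that its hypothesis cannot be weakened.

**Proposition 5.1.** If one trajectory of (4) is bounded, then a saddle point exists.

*Proof.* Let $u_T=(v_T,p_T)$ be the mean of $u$ over $[0,T]$, and let $\tilde u\in K$ be a cluster point as $T\to\infty$. Since $Rp=-(\dot Y^1,\dot Y^2,0)$ and $Y^1,Y^2$ are bounded, $Rp_T\to0$. For arbitrary $u^*\in K$, Lemma 5.1, the bound $V\ge0$ and Jensen's inequality give
$$D(u_T)\le V(0)/T+\langle p^*,Rp_T\rangle.$$
In the limit, $\mathcal L(\tilde v,p^*)\le\mathcal L(v^*,\tilde p)$ for all $(v^*,p^*)\in K$. Thus $\tilde u$ is a saddle point. ∎

Consequently, both assertions of [1, Theorem 5.1] hold for a given instance if and only if (3) with $\sigma=1$ has a saddle point and the minimizer of $(\mathrm P_1)$ also solves $(\mathrm P_0)$. Theorem 5.1 proves them in every such instance.

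## 6 Counterexamples

In each example, two agents are joined by an edge of weight one, and $m=\gamma_1=1$. The index $j$ is omitted.

In the first two examples, $q=1$, $a_i=\hat a_i=1$ and $B=(3,3)$. The robust constraint is then
$$x_1+x_2+\max(x_1,x_2)\le6.\tag{7}$$
The point $x_i=z_i=w_i=1$ satisfies all inequalities of [1, (5)] strictly, so Slater's condition holds on either reading.

**Example 6.1 (assertion (ii) fails).** Let $\Omega_i=[0,10]$, $f_1(s)=\frac12(s-3)^2$ and $f_2(s)=\frac12(s-1)^2$. Take
$$x=(3,1),\quad Z=(2,2),\quad Y^1=Y^2=(0,1),\quad W=U=\Lambda^1=\Lambda^2=0,$$
with each barred variable equal to its unbarred one. Then
$$\nabla f(x)=0,\qquad LZ=0,\qquad H^1=H^2=(1,-1),\qquad LY^1=LY^2=(-1,1).$$
This state is therefore an equilibrium of the printed algorithm, yet the left side of (7) equals $7$.

Moreover, $(3,1)$ minimizes $(\mathrm P_1)$. By Theorem 5.1, the printed algorithm converges to this infeasible allocation from every initial state. The corrected algorithm converges to the robust optimum $(13/5,4/5)$.

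The error enters [1] at condition (7e) of its Lemma 3.1. There the separate constraints $\hat a_ix_i\le z_i+w_i$ are replaced by their sum, and [1, Lemma 4.1] verifies only that sum.

**Example 6.2 (assertion (i) fails).** Let $\Omega_i=\mathbb R$ and
$$f_1(s)=\sqrt{1+s^2}-9s,\qquad f_2(s)=\sqrt{1+s^2}-6s.$$
Both costs are strictly convex. Under (7),
$$9x_1+6x_2=4(2x_1+x_2)+(x_1+2x_2)\le30.$$
Hence $f(x)\ge|x_1|+|x_2|-30$ on the feasible set, and a robust optimum exists. Along the printed algorithm, however, the multiplier terms cancel in
$$\frac d{dt}\big(x_1-x_2-y_1^1-y_1^2\big)=f_2'(x_2)-f_1'(x_1)\ge1,$$
where $y_1^1,y_1^2$ are the first agent's entries of $Y^1,Y^2$. So every trajectory is unbounded.

**Example 6.3 (feasibility cannot replace Slater's condition).** Let $q=2$, $a_i=\hat a_i=(1,0)$ and $B=0$. Let $\Omega_i$ be the unit disc centred at $(1,0)$, and let $f_i(\xi,\eta)=\xi^2+(\eta-1)^2$. The origin is feasible for [1, (5)] and is the only feasible point of either $(\mathrm P_\sigma)$.

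At a saddle point, the origin would minimize $f_1(\xi,\eta)+\kappa\xi$ over the disc for some constant $\kappa$. At $(1-\cos\theta,\sin\theta)$ this function equals $1-2\theta+O(\theta^2)$, so the origin is not a minimizer. By Proposition 5.1, neither algorithm has a bounded trajectory.

## 7 Conclusion

The algorithm printed in [1] solves an averaged allocation problem, and its convergence theorem is false as stated. Removing the consensus coupling on the private multipliers and the projection on $Z$ restores both conclusions for the robust problem. For either algorithm, the existence of a saddle point is necessary and sufficient for bounded trajectories, and both boundedness and convergence follow from the single estimate (6).
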